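# On Universal Compressive Ensembles: How Many Projections Serve Every Covariance Matrix at Once?

Claude

*Autonomous unpublished manuscript*

## Abstract

A compressive ensemble regularises a singular $d\times d$ covariance matrix by inverting it in $m$ random $k$-dimensional projections and averaging. Existing guarantees fix the covariance before the projections are drawn. How many projections does one ensemble need in order to serve all covariance matrices simultaneously? We prove that, to determine the infinite ensemble precision matrix to relative accuracy $\epsilon$, the answer is $\min\{d/\epsilon^2,\,d^2/k^2\}$ up to absolute constants, for every $k$. Gaussian projections attain this with no restriction on the condition number, and no other projections or combination rule can do better. The usual average does not attain it: its worst-case error is infinite for every finite ensemble. We show that light diagonal loading repairs the average, which then obeys a law of large numbers uniformly over the positive semi-definite cone. For $k\gtrsim\epsilon^{-2}$, and spectra without a sharp drop near the $k$-th eigenvalue, it reaches accuracy $\epsilon$ with $O(d/\epsilon^2)$ members.

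**Keywords:** Compressive Ensembles, Precision Matrix, Uniform Convergence, Gaussian Comparison

## 1. Introduction

A covariance matrix estimated from fewer observations than features has no inverse. Marzetta et al. (2011) proposed to invert it in many random low-dimensional projections and to average the results. The same construction underlies ensembles of compressive Fisher discriminants (Durrant & Kabán, 2015). One of its attractions is that the data need only be observed through the projections.

Let $1\le k\le d-2$, and let $\mathcal M$ be the set of $d\times d$ positive semi-definite (PSD) matrices of rank at least $k+2$. Let $R,R_1,\dots,R_m$ be independent $k\times d$ standard Gaussian matrices. For $M\in\mathcal M$, the infinite and finite ensembles are

$$\mathrm{ic}_k(M)=\mathrm E[R^T(RMR^T)^{-1}R],\qquad \widehat{\mathrm{ic}}_k(M)=\frac1m\sum_{i=1}^mR_i^T(R_iMR_i^T)^{-1}R_i. \tag{1}$$

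Kabán (2017, 2020) showed that $O(d)$ members bring the two close in spectral norm. The bound of Kabán (2017) is proportional to $d/\epsilon^{2+2/\eta}$ for a tail parameter $\eta$. It is proved for bounded $k$ and bounded condition number on the range of $M$, under a logarithmic condition on the rank. Work on sketching has since related the terms of (1) to a ridge inverse, both non-asymptotically (Dereziński et al., 2020; Dereziński & Rebrova, 2024) and in proportional limits (LeJeune et al., 2024; Patil & LeJeune, 2024).

All these results take $M$ independent of the projections. In compressive acquisition, however, the projections are chosen once and kept. Whenever later data, or the weights in an iterative algorithm, depend on earlier outputs, $M$ depends on the $R_i$ and the guarantees no longer apply.

We therefore reverse the order of the quantifiers. What is the least number $m^*(d,k,\epsilon)$ for which some $k\times d$ matrices $R_1,\dots,R_m$ and some combination rule $\mathcal D$ satisfy

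$$\sup_{M\in\mathcal M}\frac{\|\mathcal D(R_1MR_1^T,\dots,R_mMR_m^T)-\mathrm{ic}_k(M)\|}{\|\mathrm{ic}_k(M)\|}\le\epsilon\;? \tag{2}$$

We show that $m^*\asymp\min\{d/\epsilon^2,d^2/k^2\}$ (Theorems 10 and 15). We also show that a diagonally loaded version of the average in (1) converges uniformly (Theorems 11 and 12), and is optimal over a wide range of parameters. We know of no earlier uniform guarantee for these ensembles.

Uniform guarantees are familiar in low-rank matrix recovery (Cai & Zhang, 2015; Kabanava et al., 2016), and we borrow the null space method from there. Two further difficulties arise here. The optimal dependence on $k$ requires the off-diagonal entries of each $R_iMR_i^T$, which are dependent. Moreover, the target is a heavy-tailed expectation of an inverse, to be controlled in relative terms for arbitrarily ill-conditioned $M$. The next section develops the tools. All proofs are in the Appendix.

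Throughout, $|\cdot|$ is the Euclidean norm, and $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_1$ are the spectral, Frobenius and trace norms. We write $\operatorname{avg}$ for an average over $i\le m$, and $C,c>0$ for absolute constants that may change between occurrences. Projections are Gaussian unless stated otherwise. We call them *sub-Gaussian* if their rows are i.i.d., isotropic and sub-Gaussian, and constants may then depend on the sub-Gaussian norm. The target $\mathrm{ic}_k$ is always the Gaussian one.

## 2. Technical ingredients

### 2.1. Sensitivity of the infinite ensemble

The map $\mathrm{ic}_k$ is decreasing in the Loewner order. For an orthogonal projection $\Pi$ of rank $\rho\ge k+2$, it is known (Kabán, 2017, eq. (24)) that

$$\mathrm{ic}_k(\Pi)=\frac k\rho\,\Pi+\frac k{\rho-k-1}(I-\Pi). \tag{3}$$

Hence $\mathrm{ic}_k$ is finite on $\mathcal M$. A member can nevertheless have infinite variance, so we cannot separate it from other random factors by Cauchy–Schwarz. The first lemma provides a substitute.

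**Lemma 1** *Let $M\in\mathcal M$, $v\in\mathbb R^d$ and $f=v^TR^T(RMR^T)^{-1}Rv$. For every symmetric $H$,*

$$\mathrm E\big[f\,\|RHR^T-(\operatorname{tr}H)I\|^2\big]\le C\big(k\|H\|_F^2+k^2\|H\|^2\big)\,\mathrm Ef .$$

This leads to a relative perturbation bound in the norm

$$N_k(H)=|\operatorname{tr}H|+\sqrt k\,\|H\|_F+k\|H\|.$$

**Lemma 2** *Let $M,M'\in\mathcal M$ and $0\preceq D\preceq M$, with $D\neq0$. Then*

$$\mathrm{ic}_k(M')\succeq\Big(1-C\,\frac{N_k(M'-M)+k\|D\|}{\operatorname{tr}D}\Big)\mathrm{ic}_k(M).$$

We also need a one-sided form of the connection with ridge regularisation. Write $\mathrm{df}(\gamma)=\operatorname{tr}M(M+\gamma I)^{-1}$.

**Lemma 3** *If $\gamma>0$ and $\mathrm{df}(\gamma)\ge k+3$, then $\mathrm{ic}_k(M)\preceq(M+\gamma I)^{-1}$.*

### 2.2. Tools for uniform bounds

We use Gaussian concentration, symmetrisation, contraction, Bernstein's inequality and volumetric nets in their standard forms (Ledoux & Talagrand, 1991; Vershynin, 2018), together with the following.

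**Theorem 4 (Gordon, 1985)** *Let $(X_{\alpha\beta})$ and $(Y_{\alpha\beta})$ be finite centred Gaussian arrays with equal variances. Suppose $\mathrm EX_{\alpha\beta}X_{\alpha'\beta'}-\mathrm EY_{\alpha\beta}Y_{\alpha'\beta'}$ is non-negative when $\alpha=\alpha'$ and non-positive otherwise. Then, for all real $c_{\alpha\beta}$,*

$$\Pr\{\forall\alpha\,\exists\beta:X_{\alpha\beta}\ge c_{\alpha\beta}\}\le\Pr\{\forall\alpha\,\exists\beta:Y_{\alpha\beta}\ge c_{\alpha\beta}\}.$$

Let $g_i\in\mathbb R^k$ and $h_i\in\mathbb R^d$, $i\le m$, be independent standard Gaussian vectors. The next lemma is a many-block form of the Gaussian min-max comparison (Thrampoulidis et al., 2015; Akhtiamov et al., 2024).

**Lemma 5** *Let $\alpha,\beta$ range over countable sets. Let $y_i\in\mathbb R^k$, $b_i\in\mathbb R^d$ and $t\in\mathbb R$ depend on $(\alpha,\beta)$, where either all the $y_i$ or all the $b_i$ depend on $\alpha$ alone. Then*

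$$\Pr\Big\{\exists\alpha\,\forall\beta:\sum_iy_i^TR_ib_i<t\Big\}\le2^m\Pr\Big\{\exists\alpha\,\forall\beta:\sum_i\big(|b_i|g_i^Ty_i+|y_i|h_i^Tb_i\big)<t\Big\}.$$

*The same holds with $>$ in both events.*

To absorb the factor $2^m$ we need estimates that fail with very small probability. Set

$$\delta=\sqrt{d/m}+1/\sqrt k. \tag{4}$$

**Lemma 6** *Let $m\ge d$. With probability at least $1-e^{-3m}$:*

*(a) $\operatorname{avg}(h_i^Tx)^2\le C|x|^2$ for all $x$, and $\operatorname{avg}(|g_i|-\sqrt k)^2\le C$;*

*(b) $\operatorname{avg}\big(\min\{h_i^TPh_i,4k\}-\operatorname{tr}P\big)^2\le C\delta^2k^2$ for all $0\preceq P\preceq I$ with $\operatorname{tr}P\le2k$.*

The last tool combines the sign pattern bound of Warren (1968) with the relative Vapnik–Chervonenkis inequalities (Boucheron et al., 2005, Theorem 5.1).

**Theorem 7** *Consider a class of sets with $p$ real parameters, in which membership of any given point is decided by the signs of two polynomials of degree at most $q$ in the parameters. Let $\hat P$ be the empirical law of $m$ independent draws from $P$, and put $\eta'=\frac pm\log(eq\max\{1,m/p\})$. With probability at least $1-e^{-p}$, every set $A$ in the class satisfies*

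$$|\hat P(A)-P(A)|\le C\big(\sqrt{\eta'P(A)}+\eta'\big).$$

## 3. The size of a universal ensemble

Uniformity is a real obstacle, even for condition number one. By (3), $\|\mathrm{ic}_k(\Pi)\|$ is the same for all orthogonal projections of a given rank. The finite average behaves very differently.

**Proposition 8** *Let $R_1,\dots,R_m$ be any $k\times d$ matrices of rank $k$, and let $k+2\le\rho<d$. Then $\|\widehat{\mathrm{ic}}_k(\Pi)\|$ is unbounded over the rank-$\rho$ orthogonal projections for which it is defined.*

### 3.1. Roadmap

We study two replacements for the plain average. The first finds any PSD matrix $M'$ that reproduces the observed compressions, which is a semi-definite feasibility problem, and returns $\mathrm{ic}_k(M')$. By Lemma 2, its analysis reduces to bounding $N_k$ on the matrices that the ensemble cannot see.

The second keeps the members separate and loads their diagonals:

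$$\widehat{\mathrm{ic}}_{k,\lambda}(M)=\operatorname{avg}R_i^T(R_iMR_i^T+\lambda I)^{-1}R_i. \tag{5}$$

Here a covering argument would have to pay for order $d^2$ parameters. We avoid this by Gaussian comparison when $k$ is large, and by an exact reduction to $O(dk)$ parameters when $k$ is small. Section 4 gives the lower bound.

### 3.2. Reducing the problem

For the first rule, we show that every invisible matrix has a widely spread spectrum, nearly balanced between positive and negative eigenvalues.

**Lemma 9** *Let the $R_i$ be Gaussian, or sub-Gaussian with $k\ge2$, and let $m\ge Cd$. With probability at least $1-e^{-d}$, every symmetric $H$ with $R_iHR_i^T=0$ for all $i$ satisfies $N_k(H)\le C\sqrt{d/m}\,\|H\|_1$.*

For the second rule, write $f_\lambda(R)=v^TR^T(RMR^T+\lambda I)^{-1}Rv$. We have

$$f_\lambda(R)=\max_y\min_z\big\{2y^TR(v-Mz)+z^TMz-\lambda|y|^2\big\}. \tag{6}$$

The two optimisations can be interchanged, because $y=(RMR^T+\lambda I)^{-1}Rv$, $z=R^Ty$ is a saddle point. In either order, the choice of $M$ can be included in the outer index of Lemma 5.

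Next, let $\Gamma$ and $\Gamma_0$ be independent, each with $k+8$ independent columns, drawn from $N(0,M)$ and $N(0,\lambda I_k)$ respectively. For fixed $R$, put $Y=R\Gamma+\Gamma_0$. Then $YY^T$ is Wishart with scale $RMR^T+\lambda I$, so (Muirhead, 1982, Theorem 3.2.12)

$$7\,(Rv)^T(YY^T)^{-1}Rv\ \overset{d}{=}\ f_\lambda(R)\,\xi,\qquad \xi=7/\chi^2_9. \tag{7}$$

Since $\mathrm E\xi=1$, every $f_\lambda$ is a mixture of functions of $R$ with only $O(dk)$ parameters, whatever the rank of $M$.

### 3.3. Main results

**Theorem 10 (One ensemble for all matrices)** *Let $0<\epsilon<1/2$ and $m\ge Cd/\epsilon^2$. Let the $R_i$ be Gaussian, or sub-Gaussian with $k\ge2$. With probability at least $1-e^{-d}$, the following holds for every $M\in\mathcal M$. Any PSD matrix $M'$ with $R_iM'R_i^T=R_iMR_i^T$ for all $i$ belongs to $\mathcal M$ and satisfies*

$$(1-\epsilon)\,\mathrm{ic}_k(M)\preceq\mathrm{ic}_k(M')\preceq(1+\epsilon)\,\mathrm{ic}_k(M).$$

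*If instead $m\ge Cd^2/k^2$, Gaussian projections almost surely determine every $M$ exactly.*

In particular, for $k\ge2$ a fixed ensemble of sign matrices suffices. The only assumption on $M$ is the rank condition that keeps (1) finite.

We turn to the loaded average. For PSD $M$ and $\lambda>0$, define $\gamma>0$ and $V$ by

$$\mathrm{df}(\gamma)+\lambda/\gamma=k,\qquad V=k-\operatorname{tr}M^2(M+\gamma I)^{-2}. \tag{8}$$

Then $\lambda/\gamma\le V\le k$. The first equation is the fixed point equation of LeJeune et al. (2024), in our normalisation.

**Theorem 11 (Uniform ridge equivalence)** *There is an absolute constant $C_0\ge1$ with the following property. If $m\ge d$, then with probability at least $1-e^{-m}$, simultaneously for all PSD $M$ and all $\lambda>0$ with $\lambda\ge\delta k\gamma$,*

$$\Big(1-\frac{C_0\delta k}V\Big)(M+\gamma I)^{-1}\preceq\widehat{\mathrm{ic}}_{k,\lambda}(M)\preceq\Big(1+\frac{C_0\delta k}V\Big)(M+\gamma I)^{-1}.$$

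The term $1/\sqrt k$ in $\delta$ makes this a result for large $k$. The next bound tends to zero with $d/m$ for each $k$.

**Theorem 12 (Uniform law of large numbers)** *Let $R$ and the $R_i$ be sub-Gaussian with the same law. Let $m\ge d$ and $\eta=\frac{dk}m\log\frac{em}d\le1$. With probability at least $1-e^{-d}$, simultaneously for all PSD $M$, all $\lambda>0$ and all $v$,*

$$\big|v^T\widehat{\mathrm{ic}}_{k,\lambda}(M)v-\mathrm Ef_\lambda\big|\le C\sqrt\eta\,(\mathrm Ef_\lambda^4)^{1/4}+C\eta\log(e/\eta)\;v^T\big(M+\tfrac\lambda kI\big)^{-1}v.$$

To return to $\mathrm{ic}_k$, the loading must be small and computable from the compressions. For $M\in\mathcal M$, let $\gamma_0,V_0$ be given by (8) with $\lambda=0$. We say that $K$ has *relative error* $\epsilon$ if $(1-\epsilon)\mathrm{ic}_k(M)\preceq K\preceq(1+\epsilon)\mathrm{ic}_k(M)$.

**Corollary 13 (Data-driven loading)** *For $m\ge d$ Gaussian projections, the following hold with probability at least $1-3e^{-d}$.*

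*(a) For every singular $M\in\mathcal M$ with $\delta k\le cV_0$, the equation $\lambda\|\widehat{\mathrm{ic}}_{k,\lambda}(M)\|=8C_0\delta k$ has a solution. At any solution, $\widehat{\mathrm{ic}}_{k,\lambda}(M)$ has relative error*

$$C\,\frac k{V_0}\Big(\sqrt{\frac dm}+\frac1{\sqrt k}\Big).$$

*(b) Suppose $\eta\le c$. For every $M\in\mathcal M$ with $\operatorname{tr}M\ge20k\|M\|$, the choice $\lambda=k^{-1}\sqrt{\eta\log(e/\eta)}\,\operatorname{avg}\operatorname{tr}(R_iMR_i^T)$ gives relative error $C\sqrt{dk/m}\,\log(em/d)$.*

**Remark 14** Let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of $M$, and put $p_j=\mu_j/(\mu_j+\gamma_0)$. Then $\sum p_j=k$ and $V_0=\sum p_j(1-p_j)$. If the rank is at least $2k$, then $p_{2k}\le1/2$, so $\gamma_0\ge\mu_{2k}$. The $p_j$ with $j\ge\lceil k/2\rceil$ sum to at least $k/2$, and therefore

$$k/V_0\le2\big(1+\mu_{\lceil k/2\rceil}/\mu_{2k}\big).$$

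This is bounded for any fixed power-law decay, however large the condition number. Also, $\operatorname{tr}M\ge20k\|M\|$ implies $p_1\le1/20$, and hence $k/V_0\le20/19$.

## 4. Tightness

The lower bound applies to every linear sketch of $M$, and already to matrices covered by Corollary 13. Its first step is an averaging argument of the kind used for Gelfand widths of Schatten classes (Hinrichs et al., 2021).

**Theorem 15** *Let $k\le cd$, $0<\epsilon\le c$ and $n\le c\min\{dk^2/\epsilon^2,d^2\}$. For every linear map $\mathcal L$ from symmetric matrices to $\mathbb R^n$, there are singular $M_1,M_2\in\mathcal M$, with $\operatorname{tr}M_j\ge20k\|M_j\|$, such that $\mathcal LM_1=\mathcal LM_2$ and*

$$\|\mathrm{ic}_k(M_1)-\mathrm{ic}_k(M_2)\|>2\epsilon\max_j\|\mathrm{ic}_k(M_j)\|.$$

**Corollary 16 (Universal ensemble size)** *For all $1\le k\le d-2$ and $0<\epsilon\le c$,*

$$c\min\Big\{\frac d{\epsilon^2},\frac{d^2}{k^2}\Big\}\le m^*(d,k,\epsilon)\le C\min\Big\{\frac d{\epsilon^2},\frac{d^2}{k^2}\Big\}.$$

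Thus larger members do not reduce the order of the ensemble size until the ensemble stores as many numbers as $M$ itself.

Consider the singular matrices with $\operatorname{tr}M\ge20k\|M\|$. When $C/\epsilon^2\le k\le\epsilon\sqrt d$, Corollary 13(a) shows that the loaded average is optimal on this class among all linear sketches and all decoders. For bounded $k\le\epsilon\sqrt d$, part (b) shows that it is optimal up to a factor $\log^2(1/\epsilon)$.

## 5. Conclusions and future work

We determined, up to absolute constants, how many projections one ensemble needs in order to approximate the infinite ensemble for every covariance matrix. The linear size that Kabán (2017) found sufficient for one well-conditioned matrix suffices for all matrices at once, provided the combination rule is changed. For $k\le\epsilon\sqrt d$ it is also necessary for such a uniform guarantee. The projections can therefore be reused on arbitrarily many adaptively chosen inputs.

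Some questions about the loaded average remain open. We have not shown that it attains the optimal dependence on $\epsilon$ for all $k$ below $\epsilon^{-2}$, nor that the factor $k/V_0$ is sharp. It would also be useful to extend Theorem 10 to noisy compressions and to sparse projections.

## Appendix: Proofs

### A.1. Sensitivity lemmas

**Proof of Lemma 1.** Assume $v\ne0$ and $H\neq0$. Let $r^T$ be the first row of $R$, let $R'$ consist of the other rows, and put $X'=R'^T(R'MR'^T)^{-1}R'$, with $X'=0$ if $k=1$. Block inversion gives

$$f=v^TX'v+\frac{(b^Tr)^2}{r^TBr},\qquad b=v-MX'v,\quad B=M-MX'M\succeq0.$$

Write $\mathrm E_\Sigma$ for expectation when $r\sim N(0,\Sigma)$. Using $1/q=\frac12\int_0^\infty e^{-tq/2}dt$, conditionally on $R'$ we have

$$\mathrm E_\Sigma\frac{(b^Tr)^2}{r^TBr}=\frac12\int_0^\infty\frac{b^T(\Sigma^{-1}+tB)^{-1}b}{\det(I+t\Sigma B)^{1/2}}\,dt.$$

If $\frac12I\preceq\Sigma\preceq2I$, the integrand is at most twice the integrand for $\Sigma=I$ evaluated at $t/2$. Hence $\mathrm E_\Sigma f\le4\mathrm Ef$.

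For $|\theta|\le1/(4\|H\|)$, take $\Sigma=(I-2\theta H)^{-1}$. Then

$$\mathrm E\big[fe^{\theta(r^THr-\operatorname{tr}H)}\big]=\mathrm Ee^{\theta(r^THr-\operatorname{tr}H)}\cdot\mathrm E_\Sigma f\le4e^{2\theta^2\|H\|_F^2}\,\mathrm Ef.$$

Left rotations of $R$ preserve $f$, so this also holds with $R^Ta$ in place of $r$, for any unit $a$.

Let $Z=\|RHR^T-(\operatorname{tr}H)I\|$, and choose $1/\theta=4\|H\|+\|H\|_F/\sqrt k$. Summing over both signs of $\theta$ and over a $1/4$-net of size $9^k$ gives $\mathrm E[fe^{\theta Z/2}]\le e^{Ck}\mathrm Ef$. Integrating the tail of $Z$ under the density $f/\mathrm Ef$ yields $\mathrm E[fZ^2]\le C(k/\theta)^2\mathrm Ef$. ∎

**Proof of Lemma 2.** Put $T=\operatorname{tr}D$ and $H=M'-M$. We may assume $k\|D\|\le T$, since otherwise the claim is trivial. Let $f,f'$ be the variables of Lemma 1 for $M,M'$.

If $\|RDR^T-TI\|\le T/2$, then $RMR^T\succeq TI/2$, and so $RM'R^T\preceq(1+2\|RHR^T\|/T)RMR^T$. Otherwise we use $f'\ge0$. In both cases,

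$$f'\ge f\Big(1-\frac{2\|RHR^T\|}T-\frac{4\|RDR^T-TI\|^2}{T^2}\Big).$$

Lemma 1 and Jensen's inequality give $\mathrm E[f\|RHR^T\|]\le CN_k(H)\mathrm Ef$. Since $\|D\|_F^2\le T\|D\|$, Lemma 1 also gives $\mathrm E[f\|RDR^T-TI\|^2]\le Ck\|D\|T\,\mathrm Ef$. Take expectations. ∎

**Proof of Lemma 3.** By rotation, take $M=\operatorname{diag}(\mu_j)$, and let $r_j$ be the columns of $R$. For $\lambda>0$ put

$$W=RMR^T+\lambda I,\quad \tau=\operatorname{tr}W^{-1},\quad \pi_j=\mu_jr_j^TW^{-1}r_j,\quad p_j(t)=\frac{\mu_jt}{1+\mu_jt}.$$

Differentiation in $r_j$ gives

$$\operatorname{div}(W^{-1}r_j)=\tau(1-\pi_j)-\mu_jr_j^TW^{-2}r_j,\qquad\nabla\tau=-2\mu_jW^{-2}r_j.$$

Gaussian integration by parts for the field $p_j(\tau)W^{-1}r_j$ therefore gives

$$\mathrm E\,\tau\big(p_j(\tau)-\pi_j\big)=\mathrm E\big[p_j(\tau)\mu_jr_j^TW^{-2}r_j+2p_j'(\tau)\mu_jr_j^TW^{-3}r_j\big].$$

Sum over $j$, using $p_j\le1$, $p_j'(\tau)\le1/(4\tau)$, $\sum\mu_jr_jr_j^T\preceq W$ and $\operatorname{tr}W^{-2}\le\tau^2$. We obtain

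$$\mathrm E\Big[\tau\sum_jp_j(\tau)\Big]\le(k+\tfrac32)\,\mathrm E\tau.$$

Each $t\mapsto tp_j(t)$ is convex, so $\mathrm{df}(1/\mathrm E\tau)\le k+3/2$.

Apply this with $\mu_j$ replaced by zero, writing $W_j$ for the resulting $W$ and $s_j=\mathrm E\operatorname{tr}W_j^{-1}$. For the original $M$ it gives $\mathrm{df}(1/s_j)\le k+5/2$, so $s_j\le1/\gamma$. With $q_j=r_j^TW_j^{-1}r_j$, concavity yields

$$\mathrm E\,r_j^TW^{-1}r_j=\mathrm E\frac{q_j}{1+\mu_jq_j}\le\frac{s_j}{1+\mu_js_j}\le\frac1{\mu_j+\gamma}.$$

The matrix $\mathrm ER^TW^{-1}R$ is diagonal by sign symmetry. Let $\lambda\downarrow0$ and use monotone convergence. ∎

### A.2. Comparison lemmas

**Proof of Lemma 5.** Let $X$ be the process on the right. Let $Y=\sum_i(y_i^TR_ib_i+\zeta_i|y_i||b_i|)$, with independent standard normal $\zeta_i$. The covariance of $Y$ minus that of $X$ equals

$$\sum_i\big(|y_i||y_i'|-y_i^Ty_i'\big)\big(|b_i||b_i'|-b_i^Tb_i'\big).$$

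This is non-negative, and vanishes when $\alpha=\alpha'$. So Theorem 4 applies. It extends to countable sets by monotone limits, first in $\beta$ and then in $\alpha$.

Take complements, and restrict to the event that all $\zeta_i\le0$, which has probability $2^{-m}$. This proves the first claim. The second follows by changing signs. ∎

**Proof of Lemma 6.** Part (a) follows from the standard bound on the norm of a Gaussian matrix and from Gaussian concentration, since $\mathrm E(|g_i|-\sqrt k)^2\le2$.

For (b), let $\psi_P(h)=\min\{h^TPh,4k\}$. This function is $4\sqrt k$-Lipschitz, and

$$|\mathrm E\psi_P-\operatorname{tr}P|\le(2\operatorname{tr}P^2)^{1/2}\le2\sqrt k.$$

Define a symmetric convex body and a seminorm on $\mathbb R^m$ by

$$\mathcal W=\{w:\operatorname{avg}w_i^2\le1,\ \max|w_i|\le1/\delta\},\qquad\Phi(w)=\sup_P\big|\operatorname{avg}w_i(\psi_P(h_i)-\mathrm E\psi_P)\big|.$$

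Fix $w\in\mathcal W$. With random signs $\sigma_i$, symmetrisation and contraction give the first inequality below. Bernstein's inequality and a net of the sphere give the second:

$$\mathrm E\Phi(w)\le Ck\,\mathrm E\|\operatorname{avg}\sigma_iw_ih_ih_i^T\|\le Ck\Big(\sqrt{\frac dm}+\frac d{m\delta}\Big)\le C\delta k.$$

As a function of $(h_i)$, $\Phi(w)$ is $4\sqrt{k/m}$-Lipschitz. It therefore exceeds its mean by $C\sqrt k$ with probability at most $e^{-6m}$. The body $\mathcal W$ has a $1/2$-net of size $5^m$ in its own norm. Hence $\sup_{\mathcal W}\Phi\le C\delta k$, except with probability $e^{-4m}$.

For any $P$, put $a_i=\psi_P(h_i)-\mathrm E\psi_P$ and $A^2=\operatorname{avg}a_i^2$. Since $|a_i|\le4k$, either $A\le4\delta k$ or $a/A\in\mathcal W$. In the latter case $A\le\Phi(a/A)\le C\delta k$. ∎

### A.3. Proposition 8, Lemma 9 and Theorem 10

**Proof of Proposition 8.** Take a unit vector $u=R_1^Ty$, and a rank-$\rho$ projection that annihilates it. Each $\det(R_i\Pi R_i^T)$ is a non-zero analytic function on the Grassmannian. So this projection is a limit of projections $\Pi$ for which all members are defined. By Cauchy–Schwarz, $u^T\widehat{\mathrm{ic}}_k(\Pi)u\ge1/(m\,u^T\Pi u)$, which tends to infinity. ∎

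**Proof of Lemma 9.** We bound the three terms of $N_k(H)$, each outside an event of probability at most $e^{-3d}$.

*Trace.* The usual covariance estimate gives $\|k^{-1}\operatorname{avg}R_i^TR_i-I\|\le C\sqrt{d/(mk)}$. Since $H$ is orthogonal to every $R_i^TR_i$, we get $|\operatorname{tr}H|\le C\sqrt{d/(mk)}\|H\|_1$.

*Frobenius norm.* We use the small-ball method (Koltchinskii & Mendelson, 2015), as in Kabanava et al. (2016). There are $n\ge mk/3$ i.i.d. pairs $(a_j,b_j)$ of independent isotropic sub-Gaussian vectors with $a_j^THb_j=0$. For $k\ge2$, pair up rows within members. For Gaussian projections with $k=1$, pair up members $r,r'$ and use $(r\pm r')/\sqrt2$.

Consider all $H$ with $\|H\|_F=1$ and $\|H\|_1\le L$. We have $\mathrm E(a^THb)^2=1$ and $\mathrm E(a^THb)^4\le C$. By Paley–Zygmund, $\mathrm E\min\{|a^THb|,1\}\ge c_1$. By symmetrisation and contraction, the expected uniform deviation of the empirical mean of this function is at most

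$$CL\,\mathrm E\Big\|\frac1n\sum_j\sigma_ja_jb_j^T\Big\|\le CL\sqrt{d/n}.$$

For $L=c\sqrt{n/d}$ this is at most $c_1/3$. By the bounded differences inequality, all these empirical means are positive, except with probability $e^{-cn}$. Thus every $H$ in the kernel satisfies $\sqrt k\|H\|_F\le C\sqrt{d/m}\|H\|_1$. This also bounds the spectral norm when $k=1$.

*Spectral norm.* Let $k\ge2$ and $\ell=\lfloor k/2\rfloor$. For a unit vector $x$ and a generic row $r$, put $w_x=\mathrm E[\operatorname{sign}(r^Tx)\,r]$. Then $|w_x|\le1$ and $w_x^Tx=\mathrm E|r^Tx|\ge c_2$. Fix a $(c_2/2)$-net $\mathcal N$ of the sphere, of size $e^{Cd}$. For every $z$ we have $\max_{x\in\mathcal N}w_x^Tz\ge c_2|z|/2$. Applying this twice,

$$\|H\|\le C\max_{x,x'\in\mathcal N}|w_x^THw_{x'}|.$$

Fix $x,x'\in\mathcal N$. In member $i$, sum $\operatorname{sign}(r^Tx)r$ over the first $\ell$ rows, and sum $\operatorname{sign}(r^Tx')r$ over the next $\ell$ rows. Write the results as

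$$u_i=\ell w_x+\sqrt\ell\,z_i,\qquad u_i'=\ell w_{x'}+\sqrt\ell\,z_i'.$$

The vectors $z_i,z_i'$ are independent, centred and sub-Gaussian. Bernstein's inequality, nets and a union bound show that, for all $x,x'\in\mathcal N$,

$$|\operatorname{avg}z_i|+|\operatorname{avg}z_i'|+\|\operatorname{avg}z_iz_i'^T\|\le C\sqrt{d/m}.$$

Both $u_i$ and $u_i'$ lie in the row space of $R_i$, so $u_i^THu_i'=0$. Expanding and averaging this identity gives

$$|w_x^THw_{x'}|\le C\sqrt{d/m}\,\big(\|H\|+\|H\|_1/\ell\big).$$

Maximise over $\mathcal N$ and absorb the first term, using $m\ge Cd$. ∎

**Proof of Theorem 10.** Work on the event of Lemma 9, and write its bound as $N_k(H)\le\omega\|H\|_1$. We may assume $\omega\le1/12$.

Suppose $H=M'-M\ne0$. Obtain $D\preceq M$ by capping the eigenvalues of $M$ at $\|H\|$. Since $M\succeq-H$, monotonicity of ordered eigenvalues gives

$$\operatorname{tr}D\ge\operatorname{tr}H_-=\tfrac12(\|H\|_1-\operatorname{tr}H)\ge\tfrac14\|H\|_1,\qquad k\|D\|\le\omega\|H\|_1.$$

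The same construction applies to $M'$. In particular, its rank is at least $k/(4\omega)\ge k+2$. Lemma 2 now gives $\mathrm{ic}_k(M')\succeq(1-C\omega)\mathrm{ic}_k(M)$, and the same with $M,M'$ exchanged. This proves the first assertion.

For the second, let $k\ge2$ and split the coordinates into $O(d/k)$ groups of size at most $k/2$. One member for each pair of groups reads every entry of $M$. For $k=1$, use the vectors $e_j+e_l$ with $j\le l$. So some ensemble of size $Cd^2/k^2$ gives an injective sketch. Injectivity is the non-vanishing of a polynomial in the entries of the $R_i$, so it holds almost surely for Gaussian projections. ∎

### A.4. Theorem 11

By scaling $(M,\lambda)$, we may take $\gamma=1$, so that $\lambda\ge\delta k$. For $v\ne0$ put

$$x=(M+I)^{-1}v,\qquad Q=v^T(M+I)^{-1}v\ge|x|^2.$$

**Comparison.** Suppose the upper bound fails. Then there are $M,\lambda,v,(y_i)$ for which the average of the objectives in (6) exceeds $(1+C_0\delta k/V)Q$ for all $(z_i)$. If the lower bound fails, there are $M,\lambda,v,(z_i)$ for which it is below $(1-C_0\delta k/V)Q$ for all $(y_i)$.

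The inner optima are continuous in the outer variables, so we may restrict to countable dense sets and apply Lemma 5. The comparison objective is

$$L_i(y,z)=2|b|\,g_i^Ty+2|y|\,h_i^Tb+z^TMz-\lambda|y|^2,\qquad b=v-Mz.$$

Since $2\cdot2^me^{-3m}\le e^{-m}$, it suffices to prove that, on the event of Lemma 6,

$$\operatorname{avg}\sup_y\inf_zL_i\le(1+C\delta k/V)Q,\qquad\operatorname{avg}\inf_z\sup_yL_i\ge(1-C\delta k/V)Q. \tag{9}$$

**Preparation.** We drop the index $i$. Let $P_s=sM(I+sM)^{-1}$. Substituting $z=x+w$ and completing the square gives, for $s>0$ and $t\ge0$,

$$\min_z\{s|b|^2+2t\,h^Tb+z^TMz\}=Q+(s-1)|x|^2+2t\,h^Tx-\frac{q^TP_sq}s, \tag{10}$$

where $q=th+(s-1)x$.

Put $S_\theta=P_1+\theta(P_2-P_1)$ and $V'=\lambda+\operatorname{tr}(P_2-P_1)$. We have $P_2-P_1=P_1(I-P_1)(I+P_1)^{-1}$ and $V=\lambda+\operatorname{tr}P_1(I-P_1)$. Therefore

$$V/2\le V'\le V\le k,\qquad\operatorname{tr}S_\theta+\lambda(1+\theta)=k+\theta V'. \tag{11}$$

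By concavity in $s$, we have $S_\theta\preceq P_{1+\theta}$ for $0\le\theta\le1$, and $P_{1+\theta}\preceq S_\theta$ for $-1/2\le\theta\le0$. In both ranges $0\preceq S_\theta\preceq I$.

We measure how atypical a member is by

$$\zeta=|g|-\sqrt k,\qquad a=\delta k+2\sqrt k|\zeta|+2\sum_{j=1}^2\big|\min\{h^TP_jh,4k\}-\operatorname{tr}P_j\big|,$$

$$\Delta=a+\zeta^2,\qquad\kappa=|h^Tx|+2|h^TP_1x|+|h^TP_2x|.$$

Since $\operatorname{tr}P_2\le2k$, Lemma 6 gives

$$\operatorname{avg}a^2\le C\delta^2k^2,\quad\operatorname{avg}\zeta^2\le C,\quad\operatorname{avg}\Delta\le C\delta k,\quad\operatorname{avg}\kappa^2\le CQ. \tag{12}$$

For $s\ge1/2$ and $-1/2\le\theta\le1$, we have $|h^Tx-\frac{s-1}sh^TS_\theta x|\le\kappa$. We will also use $1/(\delta k)\le\delta\le\delta k/V$.

**Upper bound.** Choose

$$\theta=\min\{1,2\Delta/V'\},\qquad s=1+\theta+(2\Delta-V')_+/\lambda.$$

Then $P_s\succeq S_\theta$. By (11), $\operatorname{tr}S_\theta+\lambda s=k+2\Delta$. The definition of $\Delta$ therefore gives

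$$h^TS_\theta h+\lambda s-|g|^2\ge\Delta.$$

For $t=|y|$ we have $2|b|g^Ty\le s|b|^2+t^2|g|^2/s$. Hence (10) yields

$$\inf_zL\le Q+(s-1)|x|^2+2t\kappa-t^2\Delta/s\le sQ+s\kappa^2/\Delta.$$

Now $s/\Delta\le2/\Delta+2/\lambda\le4/(\delta k)$. Also $(2a-V')_+\le a^2/V'$, so

$$s-1\le\frac{2\Delta}{V'}+\frac{a^2}{V'\lambda}+\frac{2\zeta^2}\lambda.$$

Averaging with (12) proves the first inequality in (9).

**Lower bound.** Suppose first that $\Delta\le V'/4$. Then the truncations at $4k$ are inactive. Choose $\theta=-2\Delta/V'$ and $s=1+\theta\ge1/2$. Now $P_s\preceq S_\theta$, and (11) gives

$$|g|^2-h^TS_\theta h-\lambda s\ge\Delta.$$

Given $z$, take $y=tg/|g|$ with $t=s|b|/|g|$. Then $2|b|g^Ty=s|b|^2+t^2|g|^2/s$. By (10), and because $\theta^2/s\le|\theta|$,

$$L\ge Q-2|\theta||x|^2-2t\kappa+t^2\Delta/s\ge\Big(1-\frac{4\Delta}{V'}\Big)Q-\frac{\kappa^2}{\delta k}.$$

If $\Delta>V'/4$, the last expression is negative, whereas $L(0,z)\ge0$. So it bounds $\inf_z\sup_yL$ from below for every member. Averaging with (12) proves the second inequality in (9). ∎

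### A.5. Theorem 12

Write $f=f_\lambda$, $A=(\mathrm Ef^4)^{1/4}$ and $B=v^T(M+\frac\lambda kI)^{-1}v$. The assumptions imply $m\ge dk$.

Consider the sets of matrices $R$ on which $YY^T$ is invertible and the left side of (7) exceeds $t$. They are indexed by $(\Gamma,\Gamma_0,v,t)$, that is, by $p\asymp dk$ real parameters. Membership is decided by the signs of

$$\det(YY^T)\qquad\text{and}\qquad7(Rv)^T\operatorname{adj}(YY^T)Rv-t\det(YY^T).$$

These have degree at most $2k+1$, so Theorem 7 applies with $\eta'\le C\eta$.

Let $\xi$ be as in (7), independent of the projections, and note that $\mathrm E\xi^4<\infty$. Define

$$F(t)=\Pr\{f(R)\xi>t\},\qquad\hat F(t)=\operatorname{avg}\Pr\nolimits_\xi\{f(R_i)\xi>t\}.$$

Average the bound of Theorem 7 over $(\Gamma,\Gamma_0)$ and use Jensen's inequality. For all $M,\lambda,v,t$ this gives

$$|\hat F(t)-F(t)|\le C\big(\sqrt{\eta F(t)}+\eta\big). \tag{13}$$

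The quantity to be bounded is $|\int_0^\infty(\hat F-F)|$, so it remains to control the largest members.

Take $z=(M+\frac\lambda kI)^{-1}v$ in the min-max form of (6). This gives $f(R)\le B(1+|Ru|^2/k)$ for a unit vector $u$ that does not depend on $R$.

Let $j=\lceil\eta m\rceil$. The standard sub-Gaussian norm bound and a union bound show that every stack of $j$ members has squared spectral norm at most $Cjk\log(e/\eta)$, except with probability $e^{-2d}$. Put $L=CB\log(e/\eta)$. Then the $j$ largest values $f(R_i)$ sum to at most $jL$, and all the others are at most $L$.

By (13) and $\Pr\{\xi\ge1\}\ge c$, the fraction of members with $f(R_i)>t$ is at most $C(F(t)+\eta)$. Integrating up to $L$, the other members contribute at most $C(A^4+\eta L^4)$ to $\operatorname{avg}f(R_i)^4$. With $T=L+A/\sqrt\eta$, it follows that

$$\int_T^\infty(\hat F+F)\le2\eta L+\frac{C(A^4+\eta L^4)}{T^3}\le C(\sqrt\eta A+\eta L).$$

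Finally, $F(t)\le\min\{1,C(A/t)^4\}$, so $\int_0^\infty\sqrt F\le CA$. By (13), $\int_0^T|\hat F-F|\le C(\sqrt\eta A+\eta L)$. ∎

### A.6. Corollary 13

**(a)** The ratio $\lambda/\gamma=k-\mathrm{df}(\gamma)$ increases from $0$ to $k$ with $\lambda$. Let $\lambda_-$ and $\lambda_+$ be the loadings at which it equals $4C_0\delta k$ and $16C_0\delta k$.

For $\lambda\ge\lambda_-$, the error in Theorem 11 is at most $1/4$, because $V\ge\lambda/\gamma$. Since $M$ is singular, $\lambda\|\widehat{\mathrm{ic}}_{k,\lambda}(M)\|$ then lies between $\frac34\lambda/\gamma$ and $\frac54\lambda/\gamma$. It is continuous and non-decreasing in $\lambda$. So a solution exists, and every solution lies in $[\lambda_-,\lambda_+]$.

With $p_j$ as in Remark 14, for $0<s\le2$ we have

$$|\mathrm{df}(\gamma_0/s)-k|=|s-1|\sum_j\frac{p_j(1-p_j)}{1+(s-1)p_j}\ge\frac{|s-1|V_0}2. \tag{14}$$

For $\lambda\in[\lambda_-,\lambda_+]$ this gives $0\le1-\gamma_0/\gamma\le C\delta k/V_0$. Also $V\ge V_0$. By Theorem 11, $\widehat{\mathrm{ic}}_{k,\lambda}(M)$ therefore lies between $(1\pm C\delta k/V_0)(M+\gamma_0I)^{-1}$.

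The matrix $\mathrm{ic}_k(M)$ lies between bounds of the same form. For the upper bound, apply Lemma 3 with $\gamma=\gamma_0/(1+6/V_0)$, as (14) permits. For the lower bound, note that $\mathrm{ic}_k(M)\succeq\mathrm E\,\widehat{\mathrm{ic}}_{k,\lambda_-}(M)$ for each fixed $M$, and that Theorem 11 fails with probability at most $e^{-m}\le\delta$.

**(b)** Normalise $\|M\|=1$ and $|v|=1$. Put $T=\operatorname{tr}M$, $\rho=\lfloor T\rfloor\ge20k$ and $W=RMR^T$.

A $k\times\rho$ standard Gaussian matrix $G$ satisfies

$$\Pr\Big\{\|G^\dagger\|\ge\frac{e\sqrt\rho}{\rho-k+1}\,t\Big\}\le t^{-(\rho-k+1)},\qquad t\ge1$$

(Halko et al., 2011, Proposition 10.4). The matrix $M$ dominates a convex combination of rank-$\rho$ projections, and $\|W^{-1}\|^8$ is convex and decreasing in $M$. Hence $\mathrm E\|W^{-1}\|^8\le(C/T)^8$. By Hölder's inequality,

$$(\mathrm Ef_\lambda^4)^{1/4}\le Ck/T,\qquad0\le\mathrm E(f_0-f_\lambda)\le\lambda\,\mathrm E\big[|Rv|^2\|W^{-1}\|^2\big]\le C\lambda k/T^2.$$

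Moreover, $\mathrm E(Rv)^TW(Rv)=kT+k(k+1)v^TMv\le2kT$. Taking $y=Rv/(2T)$ in (6), with $\lambda=0$, gives $\mathrm Ef_0\ge k/(2T)$.

Let $\theta=\sqrt{\eta\log(e/\eta)}$. Except with probability $e^{-d}$, the matrix $k^{-1}\operatorname{avg}R_i^TR_i$ lies between $I/2$ and $2I$. Then $\theta T/2\le\lambda\le2\theta T$ for all $M$. The error in Theorem 12 and the bias above are both at most $C\theta k/T$. Finally, $\theta\le\sqrt{dk/m}\log(em/d)$. ∎

### A.7. The lower bound

**Proof of Theorem 15.** We first find a rank-one matrix that the sketch confuses with a matrix of small Frobenius norm.

Work in the space of symmetric matrices supported on the first $d-1$ coordinates. Let $\mathcal S$ be the orthogonal complement there of $\{H:\mathcal LH=0,\ \operatorname{tr}H=0\}$, so $\dim\mathcal S\le n+1$. For a uniform unit vector $v\in\mathbb R^{d-1}$,

$$\mathrm E(v^TAv)^2=\frac{2\|A\|_F^2+(\operatorname{tr}A)^2}{d^2-1}.$$

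Sum this over an orthonormal basis of $\mathcal S$. We find a unit vector $v$ for which the projection $Z$ of $vv^T$ onto $\mathcal S$ satisfies

$$\beta^2:=\|Z\|_F^2\le\frac{2n+d+1}{d^2-1},\qquad\mathcal LZ=\mathcal L(vv^T),\qquad\operatorname{tr}Z=1.$$

Write $Z=Z_+-Z_-$ for its positive and negative parts. Let $\Pi$ project onto the orthogonal complement of $v$ in $\mathbb R^{d-1}$. Put $\rho=d-2$ and $s=k/(\rho-k-1)$. For a small $\alpha>0$ chosen below, set $a=\alpha\rho/k$ and

$$M_1=\Pi+aZ_+,\qquad M_2=\Pi+a\,vv^T+aZ_-.$$

These matrices are singular, belong to $\mathcal M$, and have the same sketch.

We compare them with

$$B_1=\mu_+\Pi,\qquad B_2=\mu_-\Pi+a\,vv^T,\qquad\mu_\pm=1+\alpha\operatorname{tr}Z_\pm/k.$$

Each $M_j-B_j$ has trace zero and Frobenius norm at most $3a\beta$. Hence $N_k(M_j-B_j)\le6\alpha\beta\rho$. All four matrices dominate $\Pi$, so by (3) their images under $\mathrm{ic}_k$ have norm at most $s$. Applying Lemma 2 in both directions with $D=\Pi$ gives

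$$\|\mathrm{ic}_k(M_j)-\mathrm{ic}_k(B_j)\|\le C_1(\alpha\beta+k/d)\,s. \tag{15}$$

Choose $\alpha=\max\{40\epsilon,\,64C_1k/d\}$. When the constant $c$ in the theorem is small enough, $\alpha$ and $\beta$ are as small as we wish, $d$ is large, and $\alpha^2d\beta^2\le k^2$. This has three consequences:

- the right side of (15) is at most $\alpha s/32$;
- $1\le\mu_\pm\le2$, because $\operatorname{tr}Z_\pm\le\sqrt d\,\beta$;
- $20k\|M_j\|\le20k(1+2a)\le\rho\le\operatorname{tr}M_j$.

It remains to separate $B_1$ from $B_2$. Since $Rv$ is independent of $R\Pi$, the variable $f=v^TR^T(\mu_-R\Pi R^T)^{-1}Rv$ has the law of $\chi_k^2/(\mu_-\chi^2_{\rho-k+1})$, with independent numerator and denominator. Thus

$$\bar f:=\mathrm Ef=s/\mu_-,\qquad\mathrm Ef^2\ge(1+2/k)\bar f^2,\qquad\mathrm Ef^3\le C\bar f^3,$$

and $\alpha/\mu_-\le a\bar f\le2\alpha$. By Sherman–Morrison,

$$v^T\mathrm{ic}_k(B_2)v=\mathrm E\frac f{1+af}\le\bar f\big(1-(1+2/k)a\bar f+Ca^2\bar f^2\big).$$

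On the other hand, $\mu_+=\mu_-+\alpha/k$, so

$$v^T\mathrm{ic}_k(B_1)v=s/\mu_+\ge\bar f\,(1-a\bar f/k).$$

For small $\alpha$ the difference is at least $a\bar f^2/2\ge\alpha s/8$. Together with (15), this gives

$$\|\mathrm{ic}_k(M_1)-\mathrm{ic}_k(M_2)\|\ge\alpha s/16>2\epsilon s.\qquad∎$$

**Proof of Corollary 16.** Theorem 10 gives the upper bound. Any $m$ compressions form a linear sketch with at most $mk^2$ outputs, and no single estimate satisfies (2) for both matrices of Theorem 15. This gives the lower bound for $k\le cd$. For $k>cd$, the ratio $d^2/k^2$ is bounded, and the claim follows from $m^*\ge1$. ∎
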